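\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,array,tabularx}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\U}{\mathcal{U}}

\title{Finitely Many Shapes Certify a Tensor Program:\\
Deciding Equivalence and Padding Invariance at All Shapes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A tensor kernel is written once and run at many shapes, but it is usually
verified at a few. We prove that finitely many shapes suffice for a large class
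of programs over the reals. The programs may nest contractions, exponentials,
and uninterpreted pointwise functions to any depth, on tensors of any order,
with every axis length symbolic. They may also take reciprocals, square roots,
and logarithms of positive expressions that depend on at most one summed index.
The class contains attention, layer normalization, and a full transformer block
with symbolic batch, sequence, head, and feature dimensions. Two such programs
agree at all shapes if they agree up to a cutoff that is computable from their
syntax. Equivalence and padding invariance at all shapes are therefore
decidable. This is unconditional for the architectures just named, and holds
for the whole class under Schanuel's conjecture, which is used only at fixed
shapes. One interpreted ReLU makes both problems undecidable. The proof uses
Ax's theorem to replace exponentials by free input tensors, and then shows that
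a Jacobian rank which stops growing with the shape has stopped for good.
\end{abstract}

\section{Introduction}

An attention kernel is expected to be correct for every sequence length and
feature dimension. A tracer or symbolic executor sees it at one shape. Sadek
and Yilmaz~\cite{sadek} make this gap explicit. They prove in Lean that masked
attention pooling is invariant to padding and permutation at every size, and
they certify the traced kernel at the shapes $[3,2]$ and $[5,2]$. Their
size-generic proof is written for that one operator, and they leave encoders
that mix the rows to separate arguments. Automatic tools divide along the same
line. Those with a completeness theorem for exponentials work at fixed
shapes~\cite{volta}. Those that handle symbolic shapes may fail to prove a true
identity~\cite{tensorright,axon,tensorlean}.

For two programs whose axis lengths are all symbolic, this leaves two questions:
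\begin{enumerate}
\item \textbf{Cutoff.} Can we compute a finite set of shapes such that
agreement on this set implies agreement at every shape?
\item \textbf{Decision.} Can we decide whether the programs agree at every
shape?
\end{enumerate}
No set of shapes works for all programs. For logits $s_1,\dots,s_n$, the
determinant $\det\bigl(\sum_i s_i^{a+b}\bigr)_{0\le a,b\le5}$ is zero when
$n\le5$ and positive for six distinct logits. Adding it to a pooling kernel
changes nothing at $[3,2]$ or $[5,2]$ and destroys padding invariance. For
polynomial programs a cutoff follows from the degree. Softmax and normalization
leave no degree to bound, and for transformers on strings there is in general no
computable cutoff~\cite{yang}.

This paper answers both questions positively for the \emph{admissible} programs
of Section~\ref{sec:def}. Table~\ref{tab:programs} gives examples. The
contributions are:
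\begin{itemize}
\item A computable cutoff for all axes at once, independent of the real
constants in the programs (Theorem~\ref{thm:cutoff}).
\item Decision procedures for equivalence and padding invariance at all shapes,
including programs with uninterpreted activations
(Section~\ref{sec:theorems}).
\item A cutoff for contractions combined with arbitrary analytic functions of
vectors, polynomial in the size of a normal form (Section~\ref{sec:narrow}).
\item A sound and complete way to replace exponentials of higher-order tensors
by free inputs (Section~\ref{sec:relax}).
\end{itemize}
Padding is the main tool. We give each row a real weight, so that a masked row
is a row of weight zero. Such a row can read the rest of the input without
changing it, and differentiating in its weight relates one shape to the next.

\section{Background}

\paragraph{Straight-line programs.}
A straight-line program applies $+$, $\times$, $\exp$, and $\log$ to real inputs
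and constants, with every logarithm taken of a positive number. Khovanskii's
bound for Pfaffian functions~\cite{khovanskii,gv} gives a computable
$\kappa(T)=2^{O(T^2)}$ with the following property. A function of one variable
that is computed on an open interval in $T$ steps is identically zero or has at
most $\kappa(T)$ zeros there.

\paragraph{Exponentials.}
Let $a_1,\dots,a_r$ be analytic on a connected open set in $\R^p$ and linearly
independent over $\Q$ modulo constants. Ax's theorem~\cite{ax} states that
$\R(a,e^a)$ has transcendence degree over $\R$ at least $r$ plus the generic
rank of $\partial a/\partial x$. Appending $cx_1,\dots,cx_p$ to the list, with
$c$ outside a countable set, gives
\begin{equation}\label{eq:ax}
\operatorname{trdeg}_\R\R(x_1,\dots,x_p,a_1,e^{a_1},\dots,a_r,e^{a_r})\ge p+r .
\end{equation}
Macintyre and Wilkie~\cite{mw} proved that the first-order theory of
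$(\R,+,\times,<,\exp)$ is decidable if Schanuel's conjecture holds.

\paragraph{Blocks.}
A family $\E$ of subsets of $V$, each with at least two elements, defines a
graph in which two elements are adjacent if they lie in a common member. We call
$\E$ a \emph{block on $V$} if $|V|\ge2$ and this graph is connected and has no
cut vertex. We use one immediate property of a block:
\begin{quote}
$(\ast)$ If $V$ is the union of two proper subsets that share at most one
element, then some member of $\E$ lies in neither of them.
\end{quote}

\section{Tensor programs}\label{sec:def}

Fix finitely many \emph{axes}. Each index variable ranges over one axis, and
each input tensor has a list of axes. Model parameters are inputs.

\begin{definition}[Admissible programs]\label{def:program}
Expressions $e$, positive expressions $p$, and nonnegative expressions $\bar p$
are given, for real constants $c$, by
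\begin{align*}
e&::=c\mid x[i_1,\dots,i_r]\mid e+e'\mid e\cdot e'\mid{\textstyle\sum_i}e\mid\exp e\mid\log p,\\
p&::=c\ (c>0)\mid\exp e\mid p+\bar p\mid\bar p+p\mid p\cdot p'\mid{\textstyle\sum_i}p,\\
\bar p&::=0\mid p\mid e\cdot e\mid\bar p+\bar p'\mid\bar p\cdot\bar p'\mid{\textstyle\sum_i}\bar p .
\end{align*}
A \emph{program} is an expression, and its free indices are its \emph{output
indices}. It is \emph{admissible} if, in every subexpression $\log p$, at most
one free index of $p$ is bound by an enclosing sum.
\end{definition}

We write $1/p=\exp(-\log p)$ and $\sqrt p=\exp(\frac12\log p)$. Exponentials,
the order of tensors, and the depth of nesting are unrestricted. A \emph{shape}
assigns a positive length to each axis. Two programs with the same output
indices are \emph{equivalent} if they agree on all real inputs at all shapes.

\begin{table}[t]
\centering
\small
\caption{Examples. Every axis is symbolic unless stated otherwise. The middle
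column lists, for each kind of denominator or logarithm, its free indices that
are summed further out.}
\label{tab:programs}
\begin{tabularx}{\linewidth}{@{}>{\raggedright\arraybackslash}X>{\raggedright\arraybackslash}Xc@{}}
\toprule
Program & Summed indices & Admissible\\
\midrule
Attention pooling & softmax: none & yes\\
Cross-entropy summed over rows & log-sum-exp: row & yes\\
A fixed number of Sinkhorn steps & one row or one column & yes\\
Multi-head pre-norm transformer block with SiLU & variance: key token; softmax: head; sigmoid: hidden unit & yes\\
Stack of blocks, fixed number of heads, uninterpreted activation & variance and softmax: one token & yes\\
Stack of blocks, symbolic number of heads & softmax: head and token & no\\
\bottomrule
\end{tabularx}
\end{table}

\begin{definition}[Weighted instances]
An \emph{instance} is a finite set $\Omega$ of points, each belonging to an
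axis, with real entries for all inputs and weights $w_j\ge0$ whose total on each
axis is positive. The sum $\sum_i e$ is evaluated as $\sum_j w_j\,e(j)$ over the
points of the axis of $i$. The instance has \emph{size $n$} if every axis has
$n$ points.
\end{definition}

Ordinary execution is the case $w_j=1$. The instances on $\Omega$ form a convex
set, and every expression is analytic on a neighbourhood of it, because all
arguments of logarithms are positive.

\begin{lemma}[Pullback]\label{lem:pullback}
Let $\pi:\Omega\to\Omega'$ preserve axes. Suppose that $x[J]=x'[\pi J]$ for all
inputs and tuples $J$, and that $w'_{j'}=\sum_{\pi j=j'}w_j$. Then every
expression has the same value at $J$ in $\Omega$ as at $\pi J$ in $\Omega'$.
\end{lemma}

\begin{proof}
Use induction on the expression, grouping each sum by the fibres of $\pi$.
\end{proof}

Bijections and inclusions give the analogues of the reindexing and padding
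theorems of~\cite{sadek}. In particular, points of weight zero can be added or
deleted, so an identity at size $n$ holds on all smaller instances. Also, every
point has the same values as a \emph{clone} of it with weight zero, and an
integer weight can be replaced by that many copies of weight one.

\section{Theorems}\label{sec:theorems}

\begin{theorem}[Cutoff]\label{thm:cutoff}
From the syntax of admissible programs $P$ and $Q$, without the values of their
constants, one can compute integers $C$ and $M$ for which the following are
equivalent:
\begin{enumerate}
\item[(i)] $P$ and $Q$ agree at every shape;
\item[(ii)] they agree at every shape whose axis lengths are at most $C$;
\item[(iii)] they agree on all weighted instances of the single size $M$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $F=P-Q$. Theorem~\ref{thm:relax} below supplies $M$ and shows that (iii)
implies (i). Clearly (i) implies (ii). Suppose (iii) fails. Fix entries, an
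output position, and positive weights of size $M$ at which $F\ne0$. Let $T$
bound the number of steps needed to evaluate $F$ at this size. As a function of
one weight, $F$ has at most $\kappa(T)$ positive zeros. We can therefore replace
the weights, one at a time, by positive integers at most $\kappa(T)+1$ while
keeping $F\ne0$. By Lemma~\ref{lem:pullback}, (ii) fails for
$C=M(\kappa(T)+1)$.
\end{proof}

\begin{corollary}[Decidability]\label{cor:decide}
Equivalence of admissible programs with rational constants is decidable if
Schanuel's conjecture holds. It is decidable unconditionally for programs in
which logarithms occur only through $1/p$ and $\sqrt p$, and the argument of
every other exponential is zero when all inputs are zero.
\end{corollary}

The second class contains the transformer block of Table~\ref{tab:programs},
since its logits and preactivations vanish when the parameters do.

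\begin{proof}
By Theorem~\ref{thm:cutoff} it suffices to decide whether a straight-line
program computes zero. This is a sentence about $(\R,+,\times,<,\exp)$, which
gives the first claim.

For the second we use a standard zero test (compare~\cite{shackell}). Take one
variable for each input, each exponential $E=\exp u$, and each value
$Y=p^{-1/2}$. Then $1/p=Y^2$ and $\sqrt p=pY$, so the output is a polynomial
over $\Q$ in these variables. Each partial derivative acts on the polynomial
ring, by $\partial E=E\,\partial u$ and $\partial Y=-\frac12Y^3\partial p$.
Adjoin derivatives of the output until they generate an ideal closed under
differentiation. This terminates by Hilbert's basis theorem, and Gr\"obner bases
detect when it has. The Taylor series of the output at the zero input vanishes
exactly when these generators vanish there. At that point all variables have
explicit real algebraic values, so this can be checked.
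\end{proof}

Programs may also contain \emph{uninterpreted} pointwise functions
$f(e_1,\dots,e_r)$, with no restriction on indices. They count as expressions,
but not as positive or nonnegative ones. Equivalence then means agreement for
every choice of the functions $f:\R^r\to\R$.

\begin{proposition}[Uninterpreted functions]\label{prop:opaque}
At any shape, two programs agree for all choices of their uninterpreted
functions if and only if they agree after each $f(u)$ is replaced by
$\exp\bigl(\tau_f\exp(\tau'_f\cdot u)\bigr)$, where $\tau_f\in\R$ and
$\tau'_f\in\R^r$ are new inputs.
\end{proposition}

The proof is in Section~\ref{sec:relax}. The replacement adds no logarithms, and
its exponents vanish at the zero input. Theorem~\ref{thm:cutoff} and
Corollary~\ref{cor:decide} therefore extend to these programs.

A \emph{masked program} may also select between two expressions by a Boolean
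mask on one axis. Split that axis into a valid axis and a padded axis. Each sum
over it becomes two sums, each input becomes several inputs, and each selection
is resolved. Let $P^{\rm pad}$ be the result, with outputs read at valid rows,
and let $P^{\rm val}$ be the program run on the valid axis alone.

\begin{corollary}[Padding]\label{cor:padding}
Suppose $P^{\rm pad}$ and $P^{\rm val}$ are admissible. Then $P$ is
padding-invariant on all inputs with a valid row if and only if it is so up to a
computable bound on the numbers of valid rows, padded rows, and points of the
other axes. This property is decidable under either hypothesis of
Corollary~\ref{cor:decide}.
\end{corollary}

\begin{proof}
Padding invariance is the equivalence of $P^{\rm pad}$ and $P^{\rm val}$.
\end{proof}

\begin{proposition}[One ReLU]\label{prop:relu}
If one application of $\max(0,\cdot)$ to a scalar is allowed, then equivalence
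and padding invariance are undecidable and have no computable cutoff.
\end{proposition}

\begin{proof}
The axis lengths $n_1,\dots,n_r$ are expressions of the form $\sum_i1$. For an
integer polynomial $\Delta$, the program $\max(0,1-\Delta(n_1,\dots,n_r)^2)$ is
equivalent to $0$ exactly when $\Delta$ has no zero in positive integers. This
is undecidable~\cite{matiyasevich}, although each single shape can be checked.
For padding invariance, multiply by the number of padded rows of a further axis.
\end{proof}

Since $\max(0,e)=\frac12(e+\sqrt{e\cdot e})$, Definition~\ref{def:program}
cannot be extended even to square roots of nonnegative expressions.

\section{A cutoff for narrow expressions}\label{sec:narrow}

An entry $x[i_1,\dots,i_r]$ lies \emph{on} the set $\{i_1,\dots,i_r\}$. We use
this word both for index variables and for points. An \emph{edge factor} on a
set $S$ of at least two index variables is an everywhere real-analytic function
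of finitely many entries on $S$.

\begin{definition}[Narrow expressions]
A \emph{narrow expression} has no free indices and is built by $+$, $\cdot$, and
$\sum$ from constants, entries, edge factors, and \emph{gates} $g(e)$. In a gate,
$e$ is built in the same way and has at most one free index, and $g$ is any
function analytic on an open set containing all values of $e$.
\end{definition}

Lemma~\ref{lem:pullback} holds for narrow expressions with the same proof. In
this section, inputs without indices are fixed and treated as constants.

\paragraph{Normal form.}
Let $d(j)$ be the vector of entries on $\{j\}$. A \emph{normal form} is an
ordered list of \emph{messages} $y_a$ and \emph{totals} $\sigma_b$,
\begin{equation}\label{eq:nf}
y_a(i)=\sum_{j_1,\dots,j_r}w_{j_1}\cdots w_{j_r}\,B_a(i,j_1,\dots,j_r)
\prod_{l=1}^r\psi_{a,l}(j_l),
\qquad
\sigma_b=\sum_jw_j\,\psi_b(j).
\end{equation}
Here $B_a$ is a product of edge factors, each of which vanishes when all its
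arguments are zero, and whose index sets form a block on $\{i,j_1,\dots,j_r\}$.
Each $\psi(j)$ is a \emph{state function} of earlier items in the list. This
means an analytic function of $d(j)$, of messages at $j$, and of totals, defined
on an open set containing all values that occur.

\begin{lemma}\label{lem:nf}
Every narrow expression is an analytic function of the totals of a normal form.
The length of the list and the sizes of its blocks are computable from the
syntax and do not depend on the constants or the analytic functions.
\end{lemma}

\begin{proof}
Work outwards through the arguments $e$ of the gates, ending with the whole
expression. The gates inside $e$ are already state functions. Regard entries on
two or more indices as edge factors. Write each edge factor as its value at zero
plus a factor vanishing at zero, rename bound indices apart, and multiply out.
Each resulting term is a multiple sum of a product of vanishing edge factors and
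state functions.

Consider the graph defined by the edge factors of one term. Each factor is a
clique, so it lies in one block of the block decomposition. If the graph has an
edge, some block has a vertex $i$ such that none of its other vertices is free
or lies in another block. Indeed, a component that is not a single block has two
leaf blocks, and at most one index is free. Summing over those other vertices
defines a new message at $i$. Repeat until no edge is left, and turn each
remaining sum into a total. Then $e$ is a state function, or a function of the
totals if it has no free index.
\end{proof}

\begin{theorem}[Narrow cutoff]\label{thm:narrow}
Let $F$ be a narrow expression whose normal form has at most $m$ items and
blocks of at most $k$ vertices, where $m\ge1$ and $k\ge2$. If $F$ vanishes on
all instances of size $N=2k^2m^2$, then it vanishes on all instances.
\end{theorem}

The proof occupies the rest of this section.

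\paragraph{Frozen totals.}
Substitute a parameter vector $\theta$ for the totals inside all state
functions. Then \eqref{eq:nf} defines \emph{frozen} messages $y(j;\theta,w)$,
and the right sides for the totals define a vector $H(\theta;w)$. These are
analytic for real $(\theta,w)$ near their values at any instance, including for
slightly negative weights. The coordinate $H_b$ depends only on $\theta_{<b}$,
and the true totals satisfy $\sigma=H(\sigma;w)$. Hence
\begin{equation}\label{eq:chain}
\Bigl(I-\frac{\partial H}{\partial\theta}\Bigr)\frac{\partial\sigma}{\partial w}
=\frac{\partial H}{\partial w},
\end{equation}
and the first factor is lower triangular with unit diagonal.

\begin{lemma}\label{lem:adjoint}
After appending at most $km^2$ messages with the same blocks, there are state
functions $\Gamma_b$, one for each total and axis, such that
$\partial H_b/\partial w_z=\Gamma_b(z;\theta,w)$ at every point $z$.
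\end{lemma}

\begin{proof}
This is reverse-mode differentiation. Fix $b$. For the original messages in
decreasing order of $c$, put
\[
\lambda_c=\frac{\partial\psi_b}{\partial y_c}
+\sum_{a>c}\sum_l\frac{\partial\psi_{a,l}}{\partial y_c}\,\bar y_{a,l}.
\]
Here $\bar y_{a,l}$ is the message with edge factors $B_a$, rooted at $j_l$, with
the state function $\lambda_a$ at $i$ and $\psi_{a,l'}$ at each $j_{l'}$,
$l'\ne l$. Terms whose axes do not match are omitted. Let $Y_a(i)$ be the right
side of the equation for $y_a(i)$ in \eqref{eq:nf}. Hold the numbers
$\lambda_a(i)$ fixed, and regard
\[
\mathcal L=\sum_jw_j\psi_b(j)+\sum_a\sum_iw_i\lambda_a(i)\bigl(Y_a(i)-y_a(i)\bigr)
\]
as a function of independent variables $w$ and $y$. It equals $H_b$ whenever $y$
solves \eqref{eq:nf}, and the definition of $\lambda_c$ gives
$\partial\mathcal L/\partial y_c(j)=0$ at the given solution. Therefore
\[
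\frac{\partial H_b}{\partial w_z}=\frac{\partial\mathcal L}{\partial w_z}
=\psi_b(z)+\sum_{a,l}\psi_{a,l}(z)\,\bar y_{a,l}(z).\qedhere
\]
\end{proof}

From now on the list includes these messages.

\paragraph{Saturated instances.}
A \emph{probe} of an instance $X$ is one extra point $z$ of weight zero. Its data
are $d(z)$ and the vector $\rho$ of entries that involve both $z$ and a point of
$X$. Let $y(z)$ be the vector of all messages at $z$. Over all instances of size
$n$, take the maximum rank of $\partial\sigma/\partial w$ and, for each axis, the
maximum rank of $\partial y(z)/\partial\rho$ at a probe of that axis.

By padding, these maxima are nondecreasing in $n$. Their sum is at most
$m+km^2$. So there is
\[
n\le1+k(m+km^2)\le N
\]
such that all of them are the same at sizes $n$ and $n+k$. Fix this $n$. An
instance $X$ of size $n$ with positive weights is \emph{saturated} if it attains
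all the maxima, using suitable probes. By analyticity, saturated instances form
a dense open set. For saturated $X$, the probes that attain the maximum are
dense among the probes of their axis.

The next lemma says that the probes of a saturated instance satisfy no
accidental identities.

\begin{lemma}[Transfer]\label{lem:transfer}
Let $X$ be saturated, with totals $\theta$. Extend it to $\Omega$ by any number
of points of weight zero with arbitrary entries, and let $w^0$ be the resulting
weight vector. If a state function $\varphi$ vanishes at every probe of $X$ on
its axis, then $\varphi(j;\theta,w)=0$ for all $j\in\Omega$ on that axis and all
$w\in\R^\Omega$ near $w^0$.
\end{lemma}

\begin{proof}
We use induction on the length of the initial segment of messages that $\varphi$
may use. If the segment is empty, $\varphi$ depends only on $d(j)$ and there is
nothing to prove. Otherwise let $\hat y$ be the vector of messages in the segment
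that belong to the axis of $\varphi$. Add to $\Omega$ a point $z$ whose weight
stays zero. Assume first that, as a probe of $X$, it has data $(d,\rho_0)$
attaining the maximum rank. Let $L$ be the image of $\partial\hat y/\partial\rho$
at $\rho_0$, and let $\alpha$ be orthogonal to $L$. We will show that
$\alpha\cdot\hat y(z;\theta,w)=0$.

Group the messages by the axes of their summed indices and symmetrize:
\begin{equation}\label{eq:kernel}
\alpha\cdot\hat y(z)=\sum_J\frac1{|\operatorname{Aut}J|}\sum_{f:J\to\Omega}
\Bigl(\prod_{j\in J}w_{f(j)}\Bigr)K_J\bigl(e_f;(\Psi(f(j)))_{j\in J}\bigr).
\end{equation}
There is one set $J$ for each multiset of axes that occurs, and all maps preserve
axes. The vector $\Psi$ lists the state functions $\psi_{a,l}$ of the messages in
$\hat y$. The kernel $K_J$ is the sum of $\alpha_aB_a\prod_l\psi_{a,l}$ over
these messages and over the bijections from their summed indices to $J$. It is
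linear in each argument $\Psi$. Its argument $e$ consists of the entries on
subsets of $\{z\}\cup J$ with at least two elements, and $e_f$ is obtained by
pulling back along $f$.

\medskip\noindent
\emph{Claim.} Every $K_J$ vanishes for all $e$ whenever its arguments $\Psi$ are
values at probes of $X$.

\medskip
Suppose not. Take a counterexample with $|J|$ maximal, fix its probes, and put
$V=\{z\}\cup J$. Write $K_J=\sum_\E K_{J,\E}$ according to the block $\E$ on $V$
formed by the edge factors. The part $K_{J,\E}$ depends only on entries on
members of $\E$, and it vanishes when the entries on any one member are all zero.
Choose $\E$ maximal under inclusion with $K_{J,\E}\not\equiv0$. Differentiating
for one member at a time, we find an entry $\eta_S$ on each $S\in\E$ such that
$D=\prod_{S\in\E}\partial/\partial\eta_S$ does not annihilate $K_{J,\E}$. By
maximality, $D$ annihilates the other parts. Thus $DK_J\not\equiv0$.

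Form an instance on $X\cup V$. Give the points of $J$ the data of the chosen
probes and variable weights $t_j\ge0$. Give $z$ the data $(d,\rho_0)$ and weight
zero. Let $e$ be variable, and set the remaining new entries to zero. Evaluate
with the true totals, and for $I\subseteq J$ let $\partial_I$ denote
$\prod_{j\in I}\partial/\partial t_j$ at $t=0$. Deleting points of weight zero
shows that
\begin{quote}
$(\ast\ast)$ $\partial_I$ of a state function at a point $u$ depends on $e$ only
through entries on subsets of $I\cup\{u\}$.
\end{quote}
We compute $D\partial_J(\alpha\cdot\hat y(z))$ in two ways.

First apply $\partial_J$ to a term $(J',f)$ of \eqref{eq:kernel} for this
instance. The result is zero unless $f$ takes each point of some $I_0\subseteq J$
exactly once and otherwise takes values in $X$. The derivatives for $I_0$ remove
the weights, and the others are distributed over the arguments $\Psi$. Suppose a
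nonempty set $I$ of them falls on one argument $\Psi(u)$. By $(\ast\ast)$, that
factor involves only entries of $e$ within $(I\cup\{u\})\cap J$, and all other
factors involve only entries within $V\setminus I$. By $(\ast)$, $D$ annihilates
the product. This leaves the terms with $I_0=J$. Those with $|J'|>|J|$ vanish by
the maximality of $|J|$, because a clone of a point of $X$ is a probe. Hence
\begin{equation}\label{eq:first}
D\partial_J(\alpha\cdot\hat y(z))=DK_J\not\equiv0 .
\end{equation}

For the second computation, choose a nonsingular submatrix $A$ of
$\partial y(z)/\partial\rho$ of maximum size at $t=0$. Choose $S_0\in\E$
containing $z$. Border $A$ by a row for the function $\alpha\cdot\hat y(z)$ and a
column for the variable $\eta_{S_0}$. The instance $X\cup J$ has at most $n+k$
points on each axis, and $\eta_{S_0}$ is one of the entries $\rho$ for its probe
$z$. By the choice of $n$, the bordered determinant vanishes for all $t\ge0$ and
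all $e$.

Apply $\partial_J$ and $D'=\prod_{S\ne S_0}\partial/\partial\eta_S$ to this
determinant. In a term of the Leibniz expansion, let $I\subseteq J$ be the set of
derivatives that fall on the last column. By $(\ast\ast)$ the term is zero unless
$S_0\subseteq I\cup\{z\}$. Its factor from the last column involves only entries
within $I\cup\{z\}$, and its other factors only entries within $V\setminus I$. If
$I\ne J$, then by $(\ast)$ some member of $\E$ lies in neither set. That member
is not $S_0$, so $D'$ annihilates the term. If $I=J$, the other columns are
evaluated at $t=0$, where they consist of $A$ above a row of zeros, since
$\alpha\perp L$. Thus $\det A\cdot D\partial_J(\alpha\cdot\hat y(z))=0$. This
contradicts \eqref{eq:first} and proves the claim.

\medskip
Return to $\Omega$ and frozen totals. The coordinates of $\Psi$ use a shorter
segment of messages. By induction, every linear relation among them that holds at
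all probes of $X$ also holds for $\Psi(j;\theta,w)$. So $\Psi(j;\theta,w)$ lies
in the span of the values at probes. The claim, multilinearity, and
\eqref{eq:kernel} give $\alpha\cdot\hat y(z;\theta,w)=0$, whatever the entries
involving $z$ are. Hence $\hat y(z;\theta,w)\in L$.

In particular, for probes of $X$ with $d$ fixed, the map $\rho\mapsto\hat y$
takes values in $L$ and is a submersion at $\rho_0$. So $\varphi(d,\cdot)$
vanishes on a neighbourhood in $L$ of the value at $\rho_0$, and
$\varphi(z;\theta,w)=0$ for $w$ near $w^0$. The Taylor coefficients of this
function at $w^0$ are continuous in the entries involving $z$. By density they
vanish for every $z$. Finally, take $z$ to be a clone of $j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:narrow}]
By padding, $F$ vanishes at size $n$, and it suffices to treat a set $\Omega$
that contains a subset $X$ of size $n$. Choose entries on $\Omega$, and weights
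$w^0$ supported on $X$, such that $X$ is saturated and the rank of
$\partial\sigma_{\le b}/\partial w_X$ is locally constant for every $b$. Such
choices exist for a dense set of entries. Choose open boxes $\Theta\ni\sigma(w^0)$
and $W\ni w^0$ such that $H$ is analytic on $\Theta\times W$.

Call $b$ a \emph{pivot} if row $b$ of $\partial\sigma/\partial w_X$ is not in the
span of the earlier rows. The pivot rows are independent. So for every $w$ close
enough to $w^0$ there is a nearby $v$, supported on $X$, with
$\sigma_b(v)=\sigma_b(w)$ for all pivots $b$. With the weights $v$, the instance
$X$ is still saturated and has the same pivots. Put $\theta=\sigma(v)\in\Theta$.
We show by induction that $\sigma_b(w)=\theta_b$ for every $b$.

Let $b$ be a non-pivot. By \eqref{eq:chain} there is a vector $\alpha$ with
$\alpha_b=1$ and $\alpha_c=0$ for $c>b$ such that
$\alpha\cdot\partial H/\partial w_j=0$ at $(\theta;v)$ for all $j\in X$. Adding
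the column of a probe cannot raise the rank of $\partial\sigma/\partial w$, nor,
by \eqref{eq:chain}, that of $\partial H/\partial w$. Thus the state function
$\alpha\cdot\Gamma$ vanishes at every probe of $X$. By
Lemmas~\ref{lem:adjoint} and~\ref{lem:transfer}, $\alpha\cdot H(\theta;\cdot)$ is
constant near $v$, and hence on $W$. Now $H(\theta;v)=\theta$, and
$H_c(\theta;w)=\sigma_c(w)$ for $c\le b$ because $\theta_{<b}=\sigma_{<b}(w)$. So
$\alpha\cdot\sigma(w)=\alpha\cdot\theta$, which gives $\sigma_b(w)=\theta_b$.

Since $F$ is a function of the totals, $F(w)=F(v)=0$. By analyticity this holds
for all weights, and by density for all entries.
\end{proof}

\section{From programs to narrow expressions}\label{sec:relax}

An attention matrix $\exp(\sum_cq_{ic}k_{jc})$ is neither an edge factor nor a
gate. We replace such exponentials by functions of new inputs. The first lemma
says when an identity survives a change in its exponentials. Its field theory is
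that of Risch's structure theorem~\cite{risch}.

Consider a straight-line program whose inputs $x$ range over a connected open set
$U\subseteq\R^p$. To its $\nu$-th exponential or logarithmic step attach functions
$a_\nu$ and $b_\nu=e^{a_\nu}$. They are the argument and result of an
exponential, or the result and argument of a logarithm. Given reals $\chi_\nu$
that are zero at logarithmic steps, the \emph{twist by $\chi$} is the program in
which exponential step $\nu$ maps its argument $a$ to $\exp(a+\chi_\nu)$. We
assume that arguments of logarithms remain positive in every twist. The grammar of
Definition~\ref{def:program} guarantees this in all our applications.

\begin{lemma}[Twisting]\label{lem:twist}
Suppose $\sum r_\nu\chi_\nu=0$ whenever the $r_\nu$ are rational and
$\sum r_\nu a_\nu$ is constant on $U$. Then every value of the program that
vanishes on $U$ also vanishes on $U$ in the twist by $\chi$.
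\end{lemma}

\begin{proof}
Let $\mathbb K_\nu=\R(x,a_1,b_1,\dots,a_\nu,b_\nu)$. Each step adjoins one
element. If $a_\nu$ is a rational combination of earlier $a$'s plus a constant,
the extension is algebraic. By \eqref{eq:ax}, every other step is transcendental.

We construct a derivation $\delta$, zero on $\R(x)$, with
$\delta b_\nu/b_\nu-\delta a_\nu=\chi_\nu$ for all $\nu$. At a transcendental
step, this equation defines $\delta$ on the new element. At an algebraic step,
$\delta$ extends uniquely. There $\sum r_\mu a_\mu$ and $\prod b_\mu^{r_\mu}$ are
constant for some integers $r_\mu$, $\mu\le\nu$, with $r_\nu\ne0$. So
$\sum r_\mu(\delta b_\mu/b_\mu-\delta a_\mu)=0=\sum r_\mu\chi_\mu$, and the
equation for $\nu$ follows from the earlier ones.

In the twist by $t\chi$, the operator $d/dt$ obeys the same equations as
$\delta$. These equations and the Leibniz rule express all higher derivatives
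through the values of the program. Hence the $r$-th derivative at $t=0$ of a
twisted value $f$ is $\delta^rf$. If $f=0$, all these derivatives vanish, and the
twisted value is zero because it is analytic in $t\in\R$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:opaque}]
One direction is immediate. For the other, write the difference of the programs
as a straight-line program and process its uninterpreted calls in order. If the
argument of a call equals that of an earlier call to the same symbol, as a
function of $x$ and the variables introduced so far, reuse the earlier result.
Otherwise make the result a new variable $\xi_\nu$, and call the argument $u_\nu$.
This gives a function $F^*(x,\xi)$, analytic for all real $(x,\xi)$. It suffices
to show that $F^*=0$.

By assumption $F^*$ vanishes when each $\xi_\nu$ is computed as
$\exp(\tau_f\exp(\tau'_f\cdot u_\nu))$. Call the last exponential in this formula
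an \emph{outer} step. We show by induction on $n$ that no rational relation
$\sum r_\nu a_\nu=\text{const}$ among the first $n$ steps involves an outer step.
When this holds for $n$, Lemma~\ref{lem:twist} allows arbitrary twists of those
outer steps. Every identity built from the first $n$ steps then holds with the
$\xi_\nu$ as independent positive variables. For the last $n$ this gives $F^*=0$.

Assume the statement for $n-1$. If step $n$ is an exponential, the relation is
built from earlier steps, so it holds for independent $\xi$. Its coefficient of
$\tau_f$ is $\sum r_\nu\exp(\tau'_f\cdot u_\nu)$, summed over the outer steps for
$f$. The vectors $u_\nu$ are distinct at a generic $(x,\xi)$, so these $r_\nu$
vanish. If step $n$ is a logarithm, make the $r_\nu$ integers. The identity
$\prod b_\nu^{r_\nu}=\text{const}$ is built from earlier steps. With independent
$\xi$ and all $\tau'_f=0$, it says that the product of $\xi_\nu^{r_\nu}$ over the
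outer steps extends to a positive continuous function of all real $\xi$. Again
these $r_\nu$ vanish.
\end{proof}

\paragraph{Removing output indices.}
Let $F$ be admissible with $o$ output indices. Replace each entry that contains
output indices by an entry of a new input, representing the corresponding slice.
The resulting expression $F^\circ$ has no free indices, and each of its logarithms
has at most one. Every value of $F$ is a value of $F^\circ$. Conversely, every
value of $F^\circ$ on $\Omega$ is a value of $F$ on $\Omega$ with $o$ new points
of weight zero. So a cutoff for $F^\circ$, increased by $o$, is a cutoff for $F$.
From now on we assume $F=F^\circ$.

\paragraph{Wide exponents.}
Let $A_iu=(\sum_iu)/(\sum_i1)$. If $u$ has the set $I$ of free indices, its
Hoeffding decomposition~\cite{hoeffding} is
\[
u=\sum_{S\subseteq I}u_S,\qquad
u_S=\prod_{i\in S}(1-A_i)\prod_{i\in I\setminus S}A_i\;u .
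\]
The expression $u_S$ has free indices $S$, and $A_iu_S=0$ for $i\in S$. Let $\U$
consist of the arguments of exponentials in $F$ and of all expressions obtained
from them by identifying free indices. It is finite up to renaming. The
\emph{wide exponents} $v_1,\dots,v_G$ are the $u_S$ with $u\in\U$ and $|S|\ge2$,
listed in order of the nesting depth of exponentials in $u$.

On a fixed $\Omega$ we evaluate $\exp u$ by the following \emph{plan}. Identify the
free indices that are assigned the same point, obtaining $u'\in\U$, and multiply
the numbers $\exp u'_S$ over all $S$. Then $\exp v_g(J)$ is needed only for tuples
$J$ of distinct points. We compute it once for each such $J$ and call this a
\emph{wide step}. Its argument uses only wide steps with smaller $g$. Every other
exponential or logarithm in the plan is applied to an expression with at most one
free index.

\paragraph{Laws and relaxation.}
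Fix a level $h\le G$ and a set $S$ of index variables. Consider the rational
combinations
\begin{equation}\label{eq:comb}
f=\sum_{g\le h}\sum_Jc_{g,J}\,v_g(J),
\end{equation}
where $J$ runs over the orderings of $S$ that fit the axes of $v_g$. We call $f$ a
\emph{law} if it vanishes on all instances. An array $\lambda_g(J)$, indexed by
$g\le h$ and tuples of distinct points of $\Omega$, is \emph{lawful} if it
satisfies every law under every injective assignment of points to $S$.

A \emph{test of level $h$} is the sum of $f^2$ over all indices in $S$, for a
combination $f$ of level $h+1$. We also count $F$ as a test of level $G$. A test
of level $h$ uses only wide steps with $g\le h$. Apart from the values of their
constants, there are finitely many tests.

Introduce an input $\beta_g$ with the axes of $v_g$, for each $g\le h$. Project the
vector $(\beta_g[J])_{g,J}$ orthogonally onto the subspace defined by the laws on
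$S$, and call the result $(\ell_g(J))_{g,J}$. This commutes with renaming indices.
Each $\ell_g(J)$ is a linear form in entries on $S$, so $\exp\ell_g(J)$ is an edge
factor. The \emph{relaxation} $R'$ of a test $R$ of level $h$ is obtained by
recursively writing each $\exp u$ as $\prod_S\exp u_S$ and replacing each factor
$\exp v_g$ by $\exp\ell_g$.

The relaxation is a narrow expression. Substituting the true values of $v_g$ for
$\beta_g$ recovers $R$, since the projection fixes them. Therefore
\begin{equation}\label{eq:sound}
R'\equiv0\quad\Longrightarrow\quad R\equiv0,
\end{equation}
where $\equiv0$ means vanishing on all instances. Theorem~\ref{thm:narrow} gives
one computable $N$ for all these relaxations. Computing it does not require knowing
the laws. Let $q\ge2$ bound the number of free indices of every subexpression of
the tests and of the $u_S$.

\begin{lemma}[Blow-up]\label{lem:blowup}
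There is a computable $M_0$ with the following property. If $R$ is a test and
$R'\not\equiv0$, then at every size at least $M_0$ there are an instance and a
lawful array $\lambda$ such that the plan for $R$, with each wide step replaced by
$\exp\lambda_g(J)$, returns a nonzero value.
\end{lemma}

\begin{proof}
By Theorem~\ref{thm:narrow}, $R'\ne0$ on an instance $\Omega'$ of size $N$ with
positive weights. For an integer $r>q$, replace each point $p$ by $r$ clones of
weight $w_p/r$. Let $\pi$ be the projection to $\Omega'$, and put
$\lambda_g(J)=\ell_g(\pi J)$. This array is lawful.

By symmetry among clones, the value of a subexpression in the modified plan depends
only on the images of its indices under $\pi$ and on which indices are equal. Put
$\varepsilon=1/r$. In a sum over $j$, suppose the other free indices of the summand
occupy $n_p$ clones of $p$. Each of these has weight $\varepsilon w_p$. The
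remaining clones of $p$ give equal terms, with total weight
$(1-n_p\varepsilon)w_p$. So the output is $\Phi(1/r)$ for a function $\Phi$ on
$[0,1/q)$ that is computed by a straight-line program. Its length has a computable
bound $T$ independent of $r$ and of the test.

At $\varepsilon=0$ only assignments of distinct clones contribute, and the
recursion becomes the evaluation of $R'$ on $\Omega'$. Thus $\Phi(0)\ne0$. So
$\Phi$ has at most $\kappa(T)$ zeros in $(0,1/q)$, and $\Phi(1/r)\ne0$ for some
$r\le q+1+\kappa(T)$. Take $M_0=N(q+1+\kappa(T))$, and reach the required size by
adding clones of weight zero.
\end{proof}

\begin{theorem}[Completeness of relaxation]\label{thm:relax}
If a test $R$ of level $h$ vanishes on all instances of size $M_h=M_0+hq$, then
$R'\equiv0$ and $R\equiv0$. In particular, an admissible program with $o$ output
indices vanishes on all instances if it vanishes at size $M=M_G+o$.
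\end{theorem}

\begin{proof}
Use induction on $h$. Take $\Omega$ of size $M_h$. Consider the straight-line
program that performs all wide steps with $g\le h$ and evaluates $R$ by the plan.
Its inputs are all entries and all positive weights.

We first check that a lawful array $\chi$, extended by zero to the other steps,
satisfies the hypothesis of Lemma~\ref{lem:twist}. For $h=0$ there are no wide
steps. Otherwise suppose $\sum r_\nu a_\nu$ is constant. Group its wide terms by
their underlying sets $S\subseteq\Omega$, obtaining combinations $f_S$ as in
\eqref{eq:comb}. It suffices to show that each $f_S$ is a law. If not, take $S$
maximal under inclusion such that $f_S$ is not a law.

Take any instance on $\Omega\setminus S$ and any axis-preserving map
$\pi:S\to\Omega\setminus S$. Make each $p\in S$ a clone of $\pi(p)$ with weight
zero. The relation still holds, by continuity. By Lemma~\ref{lem:pullback}, it
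expresses the value $f_S(\pi)$ on $\Omega\setminus S$ as a sum of functions of
$\pi$, each independent of some coordinate $\pi(p)$. Indeed, the wide terms on
proper supersets of $S$ form laws, the other wide terms miss a point of $S$, and
the remaining terms involve at most one point. Multiply by
$f_S(\pi)\prod_pw_{\pi(p)}$ and sum over $\pi$. Since $f_S$ has average zero in
each coordinate, we obtain
\[
\sum_\pi\Bigl(\prod_{p\in S}w_{\pi(p)}\Bigr)f_S(\pi)^2=0 .
\]
This is a test of level $h-1$, and $\Omega\setminus S$ has at least $M_{h-1}$
points on each axis. By induction the test vanishes on all instances. So $f_S$
vanishes for positive weights, and by continuity it is a law. This is a
contradiction.

Lemma~\ref{lem:twist} now shows that $R$ vanishes in every lawful twist $\chi$, for
positive weights and hence for all weights. Applied to the laws, it also shows that
the array $v^\chi$ of arguments of the wide steps in that twist is lawful.

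Fix an instance on $\Omega$ and a lawful array $\lambda$. Put $\chi^0=0$ and
$\chi^{j+1}=\lambda-v^{\chi^j}$. These arrays are lawful. Since $v_g^\chi$ depends
only on the $\chi_{g'}$ with $g'<g$, the sequence is constant from $j=h$ on. Its
final value $\chi$ satisfies $v^\chi+\chi=\lambda$. In this twist each wide step
returns $\exp\lambda_g(J)$, and the output is zero. By Lemma~\ref{lem:blowup},
$R'\equiv0$. Then $R\equiv0$ by \eqref{eq:sound}.
\end{proof}

This completes the proof of Theorem~\ref{thm:cutoff}. It also shows that $F\equiv0$
exactly when its relaxation vanishes at the single size $N=2k^2m^2$.

\section{Worked examples}

A numerically stable pooling kernel subtracts the largest valid logit before
exponentiating. Replace that maximum by a scalar input $c$. After splitting the
masked axis, the kernel becomes
$\sum_ie^{s_i-c}x_{ia}\big/\sum_ie^{s_i-c}$, with sums over valid rows. This program
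satisfies the unconditional hypothesis of Corollary~\ref{cor:decide}. Its
equivalence with the unshifted kernel holds for every $c$, and so for the maximum.

To see a law, compare two ways of forming attention weights inside a sum over both
$i$ and $j$:
\[
\frac{\exp s_{ij}}{\sum_l\exp s_{il}}
\qquad\text{and}\qquad
\exp\Bigl(s_{ij}-\log\sum_l\exp s_{il}\Bigr).
\]
The subtracted term does not depend on $j$, so all the wide exponents here are
renamings of $(1-A_i)(1-A_j)s_{ij}$. The laws force the relaxation to use one edge
factor for all of them. The remaining factors are gates on vectors and scalars.
Independent edge factors would have lost this identity, and
Theorem~\ref{thm:relax} says that respecting the laws loses none.

\section{Scope and limitations}\label{sec:limits}

\paragraph{Real arithmetic.}
All statements concern exact values on nonempty axes. They do not address rounding,
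nonfinite padding, or the convention for empty bags. The proofs have not been
machine-checked, and the procedure has not been implemented.

\paragraph{Denominators with two summed indices.}
We did not obtain a cutoff without the admissibility condition. An exponential can
be twisted into a free input, but a kernel such as $1/(p_i+p_j)$ obeys partial
fraction identities and cannot. This case remains open. It includes deep stacks with
a symbolic number of heads. Treating such a division as uninterpreted is sound, but
may miss identities.

\paragraph{Order and index arithmetic.}
The language has no causal masks, scans, convolutions, or reshapes. A causal mask
can be modelled by an input tensor of positive factors. An identity proved in that
model holds for the causal mask by continuity, but the converse can fail.

\paragraph{Size of the cutoff.}
The bound $N$ is polynomial in the size of the normal form, which can be
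exponentially longer than the narrow expression. The bounds $M$ and $C$ also use
$\kappa$ and are towers of exponentials of fixed height. They establish
decidability and are too large to use directly.

\section{Related work}

Sadek and Yilmaz~\cite{sadek} prove the two invariances for one pooling operator
and certify two traces. Volta~\cite{volta} checks GPU kernels at fixed shapes and
proves decidability for identities $\sum_ip_ie^{h_i}=0$ with polynomials $p_i$ and
$h_i$. Mirage~\cite{mirage} tests a class of programs with exponentials
probabilistically, also at fixed shapes.

For symbolic shapes, SPORES~\cite{spores} gives complete rewrite rules for
sum-product expressions. TensorRight~\cite{tensorright} proves a cutoff on the
number of axes of a rewrite rule and passes the axis lengths to an SMT solver.
Axon~\cite{axon} and TensorLean~\cite{tensorlean} use SMT solving and rewriting.
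These last three systems cover operations that we do not, and they do not decide
equivalence. To our knowledge, Theorem~\ref{thm:cutoff} is the first completeness
result for tensor programs that combines symbolic lengths on all axes with nested
exponentials and normalization. Geerts~\cite{geerts} studies the expressive power
of matrix languages with pointwise functions on vectors, a restriction similar to
narrowness.

Yang et al.~\cite{yang} use Hilbert's tenth problem to rule out computable length
generalization bounds for transformers on strings, and give exponential bounds at
fixed precision. Proposition~\ref{prop:relu} is a simple reduction of the same kind.
Identifiability theorems such as those of Konda~\cite{konda} recover the parameters
of particular attention architectures from inputs of bounded length. We compare
arbitrary admissible programs, whose parameter tensors grow with the shape.

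\section{Conclusion}

For admissible tensor programs, verification at all shapes reduces computably to
verification at finitely many. Equivalence and padding invariance of a transformer
block can therefore be decided with every dimension symbolic, without a separate
size-generic proof for each kernel. The main open problems are denominators with
several summed indices, causal masks, and a cutoff polynomial in the length of the
program.

\begin{thebibliography}{99}
\small

\bibitem{tensorright} J.~Arora et al. TensorRight: Automated verification of tensor
graph rewrites. \emph{Proc. ACM Program. Lang.} 9 (POPL), Article 29, 2025.

\bibitem{ax} J.~Ax. On Schanuel's conjectures. \emph{Ann. of Math.} 93:252--268, 1971.

\bibitem{volta} B.~Driscoll, K.~Dubey, A.~Wei, N.~Kayal, R.~Sharma, and A.~Aiken.
Equivalence checking of ML GPU kernels. arXiv:2511.12638.

\bibitem{gv} A.~Gabrielov and N.~Vorobjov. Complexity of computations with Pfaffian
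and Noetherian functions. In \emph{Normal Forms, Bifurcations and Finiteness
Problems in Differential Equations}, Kluwer, 2004.

\bibitem{geerts} F.~Geerts. On the expressive power of linear algebra on graphs.
arXiv:1812.04379.

\bibitem{hoeffding} W.~Hoeffding. A class of statistics with asymptotically normal
distribution. \emph{Ann. Math. Statist.} 19:293--325, 1948.

\bibitem{khovanskii} A.~G. Khovanskii. \emph{Fewnomials}. American Mathematical
Society, 1991.

\bibitem{konda} P.~V. Konda. The identifiability and observability of deep
normalized attention. arXiv:2610.09620.

\bibitem{axon} A.~Kothari, S.~Zhu, D.~Kroening, and C.~Sung. Axon: A synthesizing
superoptimizer for tensor programs. arXiv:2606.26344.

\bibitem{mw} A.~Macintyre and A.~J. Wilkie. On the decidability of the real
exponential field. In \emph{Kreiseliana}, A~K Peters, 1996.

\bibitem{matiyasevich} Y.~Matiyasevich. \emph{Hilbert's Tenth Problem}. MIT Press, 1993.

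\bibitem{tensorlean} W.~Qiang, G.~Yang, Y.~Rong, and R.~Gu. TensorLean: Formal
verification of production GPU kernels. arXiv:2612.05654.

\bibitem{risch} R.~H. Risch. Algebraic properties of the elementary functions of
analysis. \emph{Amer. J. Math.} 101:743--759, 1979.

\bibitem{sadek} Y.~K. Sadek and E.~Yilmaz. Masked attention pooling is invariant to
padding and permutation: A formal proof in Lean. arXiv preprint, October 2026.

\bibitem{shackell} J.~Shackell. Zero-equivalence in function fields defined by
algebraic differential equations. \emph{Trans. Amer. Math. Soc.} 336:151--171, 1993.

\bibitem{spores} Y.~R. Wang, S.~Hutchison, J.~Leang, B.~Howe, and D.~Suciu. SPORES:
Sum-product optimization via relational equality saturation for large scale linear
algebra. \emph{Proc. VLDB Endow.} 13, 2020.

\bibitem{mirage} M.~Wu et al. Mirage: A multi-level superoptimizer for tensor
programs. In \emph{OSDI}, 2025.

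\bibitem{yang} A.~Yang, P.~Bergstr\"a{\ss}er, G.~Zetzsche, D.~Chiang, and A.~W. Lin.
Length generalization bounds for transformers. arXiv:2603.02238.

\end{thebibliography}

\end{document}
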